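# A sharp threshold for segmenting a text by string matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A text of $n$ symbols switches, at about $N$ unknown change-points, between two unknown Markov sources of order $k$ on $q$ letters. The transition probabilities of the sources are drawn at random. We take the memory so long that almost no context occurs twice, so that neither source can be learnt and each segment on its own looks like uniform noise. We prove that the text can nevertheless be segmented better than by chance when $Nq^k/n^2$ is below an explicit constant, and that no method can do so otherwise. We also determine the largest possible fraction of correctly attributed symbols, and approach it in polynomial time using only the positions and lengths of long repeats. The key step is to couple the graph of match positions with a Poisson graph.

## 1 Introduction and notation

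Suppose that a string was assembled from pieces produced by two sources, and that we wish to decide which source produced each symbol, knowing neither the sources nor the change-points. Johnson, Sejdinovic, Cruise, Ganesh and Piechocki [11] proposed joining each position to the position of its longest match, and reading the change-points from the resulting graph. They proved consistency for one change-point in a toy model of this graph. They hoped that the approach would cope with many change-points, and with Markov sources of too high an order for block counts to be useful.

This raises three questions. How many change-points can be handled? How long can the memory be? Is anything lost by keeping only the matches? We answer all three for a randomly chosen pair of sources.

**Definition 1.1.** Let $\mathcal A$ be an alphabet of size $q\ge2$. Let $P$ be a random probability vector on $\mathcal A$ whose law is invariant under permutations of $\mathcal A$. Write
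$$a=\frac1q,\qquad b=\mathbb E\sum_{x\in\mathcal A}P(x)^2,$$
and assume that $a<b<1$. Given integers $n,k,\ell$, we generate a text $x_1^n$ as follows.

1. The transition vectors $P_{\sigma,w}$, for $\sigma\in\{\pm1\}$ and $w\in\mathcal A^k$, are independent copies of $P$.
2. Independently, the *labels* $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ form a stationary Markov chain which changes sign with probability $1/\ell$ at each step. Its maximal runs are the *segments*. We write $N=n/\ell$.
3. Given all this, the segments are filled independently. The first $k$ symbols of a segment are IID uniform, and each later symbol $x_t$ is drawn from $P_{\sigma_t,\,x_{t-k}^{t-1}}$.

**Definition 1.2.** A *link* is a triple $(s,t,j)$, with $s<t$ and $j\ge0$, such that
$$x_s^{s+k+j-1}=x_t^{t+k+j-1}$$
and the match cannot be extended in either direction. We call $s,t$ its *ends*, the two matched intervals its *stretches*, and $j$ its *overshoot*.

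The sources can only be identified up to exchange. We therefore measure an estimate $\widehat\sigma\in\{\pm1\}^n$ by its overlap
$$\mathrm{Ov}(\widehat\sigma)=\Big|\frac1n\sum_{t=1}^n\widehat\sigma_t\sigma_t\Big|.$$
The fraction of symbols attributed correctly is then $(1+\mathrm{Ov})/2$.

Write $G_c(j)=(1-c)c^j$ for the geometric mass function, and put
$$\overline G=\frac{G_a+G_b}2,\qquad \eta_j=\frac{G_b(j)-G_a(j)}{G_b(j)+G_a(j)},\qquad \kappa=\sum_{j\ge0}\overline G(j)\,\eta_j^2 .$$
Throughout, the law of $P$ is fixed, and $n\to\infty$ in such a way that, for some $\varepsilon>0$,
$$n^{\varepsilon}\le N\le n^{1-\varepsilon},\qquad \frac{(1-a)\,n^2}{Nq^k}\longrightarrow d\in(0,\infty).\tag{1}$$
Thus $k/\log_qn$ can have any limit strictly between 1 and 2. Estimators may be randomised and may know $k$, $\ell$ and the law of $P$. They do not know the sources.

**Theorem 1.3.** *Assume (1), and let $\Omega(d)$ be the constant of Definition 5.1.*

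1. *For every estimator and every $\delta>0$, we have $\mathbb P\big(\mathrm{Ov}(\widehat\sigma)>\Omega(d)+\delta\big)\to0$.*
2. *For every $\delta>0$ there is a polynomial-time estimator, which sees the text only through its links, with $\liminf\mathbb E\,\mathrm{Ov}(\widehat\sigma)\ge\Omega(d)-\delta$.*
3. *We have $\Omega(d)>0$ if and only if $d\kappa>2$. Further, $\Omega(d)\to1$ as $d\to\infty$.*

*Proof.* See Appendix B. ∎

In other words, the critical number of change-points is
$$N^*=\frac{(q-1)\,\kappa}{2q}\cdot\frac{n^2}{q^k},$$
and string matching is asymptotically optimal among all methods, efficient or not. For binary sources with transition probabilities uniform on $[0,1]$, we have $b=2/3$ and $N^*\approx0.0153\,n^2/2^k$.

No local method can work in this regime. Only a vanishing fraction of the $q^k$ contexts ever appears, and a window containing $o(\sqrt N)$ segments is asymptotically uniform noise (Remark 3.2). The change-points have to be found together.

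Section 2 reviews related work. Sections 3 to 5 reduce the text first to a graph and then to a tree, and Section 6 describes the estimator.

## 2 Segmentation literature review

Ben Hariz, Wylie and Zhang [2] obtain the optimal rate for a single change in the marginal distribution. Ryabko and Ryabko [20] and Khaleghi and Ryabko [14] give consistent estimators for arbitrary ergodic sources, with fixed sources and a bounded number of changes. Verzelen et al. [22] give optimal results for many changes in mean. In all these settings a change is visible in the two segments next to it.

Our text is a hidden Markov process. For two hidden states and $M$ output letters, with switching probabilities bounded away from zero, Huang et al. [10] show that learning takes $\Theta(M)$ observations. Kaddouri and Ndaoud [12] study sharp recovery of slowly switching labels with Gaussian outputs. We know of no earlier sharp segmentation threshold for unknown sources with long memory.

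Poisson approximation for the repeats in an IID string is due to Arratia et al. [1], among others. In our setting the text depends on its own earlier repeats, and that dependence is the whole signal.

The graph we obtain resembles a sparse stochastic block model. The threshold for that model was predicted by Decelle et al. [3] and proved by Mossel, Neeman and Sly [17, 19] and Massoulié [15]. The optimal overlap was found by Mossel, Neeman and Sly [18] for strong signals, and by Yu and Polyanskiy [23] in general. The quantity $\kappa$ appears in the labelled block model of [7]. Thresholds for graphs with both temporal and random edges are predicted in [6], and algorithms which tolerate corrupted edges are given in [4, 8, 16].

These results do not cover our graph, but we use several of their ideas. The upper bound follows the comparison with a tree in [17]. The analysis of the tree adapts Kesten and Stigum [13], Evans et al. [5] and the degradation argument of [23]. The improvement of a weak estimate by a local computation follows [18]. Held-out edges are used for validation in [9].

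## 3 Match lengths and the likelihood

A *word* will mean a substring of length $k$. All probabilities are averaged over the sources.

**Lemma 3.1.** *Fix $\sigma$, and let $U$ be a union of initial pieces of segments. Say that $w$ is used at $s$ if $x_s^{s+k-1}=w$ and the positions $s,\dots,s+k$ lie in $U$ and in one segment. Then*
$$\mathbb P(x_U\mid\sigma)=q^{-|U|}\prod_{w\in\mathcal A^k}\Lambda_w,\qquad \Lambda_w=\mathbb E\prod_{s:\ w\text{ used at }s}qP_{\sigma_s,w}(x_{s+k}).$$
*We have $\Lambda_w=1$ unless two uses of $w$ have the same label. If $w$ is used exactly twice, with the same label, then $\Lambda_w=b/a$ when the two next symbols agree, and $\Lambda_w=(1-b)/(1-a)$ when they differ.*

*Proof.* The product form follows from independence of the transition vectors. By symmetry, $\mathbb EP(x)=1/q$, $\mathbb EP(x)^2=b/q$ and $\mathbb EP(x)P(y)=(1-b)/(q(q-1))$ for $x\ne y$. ∎

In particular, if we reveal each segment from left to right, a symbol is conditionally uniform whenever its context is new.

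Now consider a link whose words occur nowhere else, and suppose that each stretch, with its two neighbouring symbols, lies inside a segment. The link consists of $j+1$ words. The first $j$ are followed by agreeing symbols and the last by differing symbols. Its total factor is therefore $G_b(j)/G_a(j)$ if $\sigma_s=\sigma_t$, and 1 otherwise. In both cases this equals
$$\frac{\overline G(j)}{G_a(j)}\,\big(1+\eta_j\sigma_s\sigma_t\big).\tag{2}$$

**Remark 3.2.** In a uniform string, the words at two distinct positions agree with probability $q^{-k}$, even if they overlap. By Lemma 3.1, a string with no repeated word has the same probability in our model as under the uniform law. Hence, given $\sigma$, the law of $x_U$ is within $|U|^2q^{-k}$ of uniform in total variation. By (1), this bound tends to zero when $|U|=o(\ell\sqrt N)$.

## 4 Sources with many change-points and their match positions

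The graph of longest matches is called Graph Model A in [11], and its toy version is called Graph Model B. Equation (2) suggests a third model.

**Definition 4.1 (Graph Model C).** Given $\sigma$, the *model links* $(s,t,j)$, with $s<t$, form a Poisson process. Its intensity is $(1-a)q^{-k}G_b(j)$ if $\sigma_s=\sigma_t$, and $(1-a)q^{-k}G_a(j)$ otherwise.

Here the positions of the links are independent of the labels, and all the information lies in their lengths. A link normally accounts for $j+1$ consecutive edges of Graph Model A in each direction. Counting links with this multiplicity produces the preference for same-source edges postulated in Graph Model B, with ratio $(1-b)/(1-a)$.

Divide the positions into consecutive *cells* of length $\ell$. Given a coupling of the text and the model, call a cell *sound* if the links whose stretches meet it are the same in both.

**Theorem 4.2.** *Fix any rule which orders the segments as a function of $\sigma$. The text and Graph Model C can be coupled, with the same labels, so that:*

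1. *all but $o_{\mathbb P}(N)$ cells are sound;*
2. *given $\sigma$, for each $i$, the model links with an end outside the first $i$ segments are independent of the text in the first $i$ segments.*

*Proof.* See Appendix A. ∎

Join two cells if they are adjacent or contain the two ends of a model link. This graph is a path together with a sparse Erdős–Rényi graph. For fixed $r$, the sum of the squared sizes of its $r$-neighbourhoods has mean $O(N)$. By Cauchy–Schwarz,
$$\text{only }o_{\mathbb P}(N)\text{ cells are within }r\text{ steps of an unsound cell.}\tag{3}$$

## 5 The limiting tree

**Definition 5.1.** A root $o$ emits two rays. Along each ray, links occur as a Poisson process of rate $d$, with independent overshoots of law $\overline G$. Each link leads to a new point, which emits two new rays, and so on. Distance is measured along rays, and links have length zero.

The label $\sigma_o$ is a fair sign. Labels flip at rate 1 along rays, and are preserved across a link of overshoot $j$ with probability $(1+\eta_j)/2$. Writing $\partial_r$ for the set of points at distance $r$ from $o$, define
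$$m_r=\mathbb E\big[\sigma_o\mid\text{tree, overshoots, }(\sigma_v)_{v\in\partial_r}\big],\qquad \Omega(d)=\lim_{r\to\infty}\mathbb E|m_r|.$$

The limit exists because, by the Markov property, $m_r$ is a backward martingale.

In the text, let the *ball* $\mathcal B_r(t)$ consist of the positions reachable from $t$ by at most $r\ell$ unit steps and any number of jumps between the ends of a link.

**Lemma 5.2.** *Fix $r$, and choose two independent uniform positions, or the first positions of two independent uniform cells. Their balls, with overshoots and labels and with distances divided by $\ell$, converge in law to two independent copies of the tree cut at radius $r$. This holds both in Graph Model C and in the text.*

*Proof.* Explore the balls in the model. Link ends occur at rate $d+o(1)$ per $\ell$ positions, and each link found has an asymptotically uniform far end. With high probability the $O_{\mathbb P}(1)$ intervals explored are therefore at mutual distances much greater than $\ell$. Their labels are then asymptotically independent stationary chains.

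The product of the labels at the ends of a link is thus asymptotically a fair sign. By Bayes' rule the overshoot has law $\overline G$, and given overshoot $j$ the product has mean $\eta_j$. The statement for the text follows from (3). ∎

By Chebyshev's inequality, averages over positions or cells of bounded, almost everywhere continuous functions of the ball converge in probability. We need two properties of the tree, both proved in Appendix B.1.

**Proposition 5.3.** *We have $\Omega(d)>0$ if and only if $d\kappa>2$, and $\Omega(d)\to1$ as $d\to\infty$.*

**Proposition 5.4.** *Let $d\kappa>2$. Suppose that the labels on $\partial_r$ are seen only through independent copies of a fixed symmetric channel of positive capacity. Then the best achievable correlation of a $\pm1$ guess with $\sigma_o$ still tends to $\Omega(d)$ as $r\to\infty$ through the integers.*

## 6 Estimation from the links

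By Proposition 5.4, any estimate with positive overlap should be enough to start a nearly optimal local computation. The following result supplies one.

**Proposition 6.1.** *Let $0<f\le1$ with $fd\kappa>2$. There is a constant $c_0=c_0(q,b,d,f)>0$ with the following property. Let $F$ be a union of cells, forming a bounded number of intervals of total length $(f+o(1))n$. From the links lying inside $F$, one can compute in polynomial time a vector $\mathbf v\in[-1,1]^n$, supported on $F$ and summing to zero, such that with high probability*
$$\Big|\frac1n\sum_t\mathbf v_t\sigma_t\Big|\ge c_0 .$$

The idea is to use most of the links to build a matrix $K$, which predicts each label linearly from the labels at distance $r$. Above the threshold, the predictions are correlated with the truth when the true labels are supplied, although the rows of $K$ have small norm. The set of all possible predictions therefore has small metric entropy. A few held-out links suffice to choose a good prediction from this set, and a semidefinite program makes the choice. Since $r$ is constant, the unsound cells do no harm.

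## 7 Discussion

For random sources with long memory, we have found the exact limit of segmentation and shown that long repeats suffice to reach it. Several problems remain.

1. The guarantee in Theorem 1.3(2) is an average over sources. Part 1 also limits worst-case performance, but we have not determined the worst-case threshold.
2. If $\mathbb EP$ is not uniform, repeats concentrate on atypical words. We expect the Rényi entropy of order 2 to replace $\log q$ when $k$ is large enough.
3. With many sources, the analogy with block models suggests a gap between what is possible and what is efficiently computable.
4. Our estimator uses $k$, $\ell$ and $b$. It would be useful to estimate these from the match lengths.

## Appendix A. Proof of Theorem 4.2

Write $S=q^k$ and $\varrho=1/N+1/\ell$, and let $\widetilde O$ hide powers of $\log n$. By (1),
$$k=O(\log n),\qquad \ell^2/S\asymp1/N,\qquad n/S\asymp1/\ell,\qquad\varrho\le2n^{-\varepsilon}.$$
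Let $\ell_u$ be the length of segment $u$. With high probability there are at most $2N$ segments, $\max_u\ell_u\le\ell\log^2n$, and $\sum_u\ell_u^2\le3N\ell^2$. We condition on such a $\sigma$ throughout.

The *words of* $u$ are those starting in $u$. Such a word is *internal* if it also ends in $u$, and *straddling* otherwise. The *span* of $u$ consists of $u$ and the next $k$ positions. It meets at most $2k$ other spans. A *coincidence* is a pair of equal words at different positions. A segment is *plain* if its words are distinct.

### A.1 Matchings between two segments

Lemma 3.1 and Remark 3.2 give two basic estimates.

**(E1)** On a union of $\widetilde O(1)$ spans, the text is within $\widetilde O(1/N)$ of uniform in total variation. It contains a coincidence with probability $\widetilde O(1/N)$.

**(E2)** Let $u,v$ have disjoint spans. Given the text on the span of $u$, the probability that $v$ is plain and shares a word with $u$ is $\widetilde O(1/N)$.

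For (E2), we couple the span of $v$ with a uniform string until one of its words repeats a word of $u$ or $v$.

The *pattern* of $(s,t,j)$ is the event that the two stretches agree and that the symbols on either side disagree. Under the uniform law, for well separated stretches, it has probability $(1-a)G_a(j)/S$.

**(E3)** Condition two independent uniform strings on one pattern joining them. Each string remains uniform. Any pair of words, other than the $j+1$ prescribed pairs, agrees with probability at most $1/S$.

To see this, identify $\mathcal A$ with $\mathbb Z_q$, so that differences of uniform symbols along the edges of a forest are independent and uniform. Comparisons between the two strings at two different shifts form a forest, since an alternating cycle would have non-zero total displacement. At the shift of the pattern, a further pair of words either covers a disagreement or avoids the pattern. Pairs within one string are covered by Remark 3.2.

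**Lemma A.1.** *Let $u,v$ have disjoint spans, and put $\lambda_{uv}=(1-a)\ell_u\ell_v/S$.*

1. *The probability that $u,v$ are both plain and share a word is at most $\lambda_{uv}+\widetilde O(\varrho/N)$.*
2. *Let $H$ be a fixed interval of length $\widetilde O(1)$ in the span of $u$. Let $W$ be a list of $\widetilde O(1)$ elements of $\mathcal A^k$, computed from $x_H$ and independent randomness, each of which is uniform when $x_H$ is uniform. Then*
$$\mathbb P(u\text{ or }v\text{ is plain, and some word of }v\text{ lies in }W)=\widetilde O(\varrho/N).$$

*Proof.* Let $E$ be the event in part 1. Reveal the span of $u$, and then that of $v$. On $E$, the symbols of $v$ are drawn uniformly up to the end of its first word that equals a word of $u$. Either one of these two words is first in its segment, or their preceding symbols differ. A union bound gives $\mathbb P(E)\le\lambda_{uv}+(\ell_u+\ell_v)/S$, which proves part 1.

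For part 2, suppose first that $u,v$ share no word. If we reveal a plain one of them second, it is drawn uniformly. This case therefore contributes at most $2|W|\ell_v/S=\widetilde O(\varrho/N)$. The case in which they share a word and exactly one is plain contributes $\widetilde O(1/N^2)$, by (E1) and (E2).

It remains to consider $E$. Take $s\in u$, $t\in v$ and $j\le\log^2n$, with $s,t$ at distance at least $3\log^2n$ from $H$ and from the ends of their segments. Let $E_{stj}$ be the event that the pattern of $(s,t,j)$ occurs, that the words of $u$ and $v$ have no further coincidence, and that no word of $v$ lies in $W$.

Under the uniform law conditioned on the pattern, $x_H$ is independent of the span of $v$. By (E3), the last two requirements then hold with probability $1-\widetilde O(\varrho)$. Equation (2) gives
$$\mathbb P(E_{stj})\ge\frac{(1-a)\,G(j)}S\,\big(1-\widetilde O(\varrho)\big),$$
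where $G$ is $G_b$ or $G_a$ according as the two labels agree or differ.

These events are disjoint subsets of $E$. We have excluded $\widetilde O(\ell)$ pairs $(s,t)$ and a negligible tail of overshoots, so their probabilities sum to at least $\lambda_{uv}-\widetilde O(\varrho/N)$. By part 1, the rest of $E$ has probability $\widetilde O(\varrho/N)$. ∎

### A.2 Adding one segment

Generate the segments in the given order. Let $v$ be the current segment, and suppose that $\ell_v\le\ell\log\log n$. Let $\pi$ be the Poisson law of the model links between $v$ and the earlier segments, and let $\lambda$ be their expected number. Then $\lambda=O(\log\log n)$, so $e^\lambda=\widetilde O(1)$.

Call a configuration $\omega$ of such links *regular* if:

- it has at most $\log^2n$ links, all with overshoot at most $\log^2n$;
- its link ends are at distance at least $3\log^2n$ from each other and from the ends of their segments.

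First moment bounds and the Poisson tail show that $\pi(\text{regular})=1-o(1)$, uniformly in $v$.

Say that a string on $v$ *realises* a regular $\omega$ if it has all the patterns of $\omega$, and its internal words have no further coincidence with each other or with earlier internal words. A string realises at most one configuration.

**Lemma A.2.** *Given the earlier text, the text on $v$ can be coupled with a configuration $\omega$ of conditional law $\pi$, so that it realises $\omega$ with unconditional probability $1-o(1)$, uniformly in $v$.*

*Proof.* Fix a regular $\omega$. Let $y$ be a uniform string on $v$ conditioned on the patterns of $\omega$. Thus $y$ copies the required stretches from the earlier text, has uniformly chosen disagreeing symbols beside them, and is IID uniform elsewhere. Let $R(\omega)$ be the probability, given the earlier text, that $y$ realises $\omega$.

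When a string realises $\omega$, each copied word has been used exactly once before, and all its other contexts are new. Multiplying the uniform probabilities of the patterns by the factors (2), we obtain
$$\mathbb P(x_v\text{ realises }\omega\mid\text{earlier text})=e^\lambda\,\pi(\omega)\,R(\omega).\tag{4}$$
We claim that, averaging over the earlier text,
$$\mathbb E\big(e^{-\lambda}-R(\omega)\big)_+=\widetilde O(\sqrt\varrho).\tag{5}$$
There are three kinds of further coincidence.

(a) *Both words lie in $y$.* The copied stretches are well separated and lie in $\widetilde O(1)$ segments. By (E1), $y$ is within $\widetilde O(1/N)$ of uniform, so this has probability $\widetilde O(1/N)$.

(b) *A word of $y$ which meets a pattern equals an earlier word.* Consider one link, whose earlier end lies in segment $u$. The words of $y$ meeting its pattern form a list $W$ as in Lemma A.1. That lemma, with (E1) for the event that $u$ is not plain, shows that the segments with spans disjoint from that of $u$ contribute $\widetilde O(\varrho)$ in total. The other segments, including $u$, number at most $2k+1$. They contribute $\widetilde O(\varrho)$ by (E1) and (E3).

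(c) *Some other word of $y$ equals an earlier word.* Slide the pair to the left for as long as the words stay equal and inside their segments. We reach a coincidence of kind (b), or one in which a word is first in its segment, or one preceded by differing symbols. The second possibility has probability $\widetilde O((n+N\ell)/S)=\widetilde O(1/\ell)$.

For the third possibility, cut $v$ into chunks of $\lceil\sqrt\ell\rceil$ positions, the last possibly shorter. Only $\widetilde O(\sqrt\ell)$ words fail to lie, with their preceding symbol, in a single chunk free of patterns. Those which meet no pattern are uniform, so they contribute $\widetilde O(\sqrt\ell\,n/S)=\widetilde O(\ell^{-1/2})$.

Given the earlier text, the pattern-free chunks are independent and uniform. By a union bound, a chunk $c$ contains a coincidence preceded by differing symbols with probability at most $\lambda_c=\lambda|c|/\ell_v=O(\ell^{-1/2})$. The probability that no such chunk does so is at least
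$$\prod_c(1-\lambda_c)\ge e^{-\lambda}-\sum_c\lambda_c^2=e^{-\lambda}-\widetilde O(\ell^{-1/2}).$$
This proves (5).

By (4), a maximal coupling succeeds with probability at least
$$\sum_{\omega\text{ regular}}\pi(\omega)\,\mathbb E\min\{1,e^\lambda R(\omega)\}.$$
This is $1-o(1)$, by (5) and the bound $e^\lambda=\widetilde O(1)$. ∎

### A.3 Completing the coupling

Apply Lemma A.2 to each segment in turn. For the $o(N)$ segments longer than $\ell\log\log n$, draw the configuration independently. Also draw independently the model links with both ends in one segment, whose expected number is $O(1)$. Each configuration is independent of everything generated before it. We therefore obtain Graph Model C, together with part 2 of the theorem.

Call a segment *bad* if it is not plain or does not realise its configuration. All the following counts are in expectation.

1. There are $o(N)$ bad segments.
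2. The squared model degrees of the segments sum to $O(N)$. By Cauchy–Schwarz, $o(N)$ model links touch bad segments.
3. The number of pairs of segments joined in the model is $\sum_{u<v}(1-e^{-\lambda_{uv}})=\sum_{u<v}\lambda_{uv}-O(1)$. All but $o(N)$ of these pairs consist of two segments which are not bad. Call such pairs *faithful*. The segments of a faithful pair are plain and share a word.
4. At most $\sum_{u<v}\lambda_{uv}+o(N)$ pairs of plain segments share a word. This follows from Lemma A.1(1), using (E1) for overlapping spans. Hence only $o(N)$ such pairs are not faithful.
5. By (E1) and (E2), $\widetilde O(1)$ plain segments share a word with a segment that is not plain.
6. Only $o(N)$ plain segments take part in a coincidence involving a straddling word. This follows from Lemma A.1(2), with $W$ the straddling words of $u$, again using (E1) for overlapping spans.

Discard all the segments involved in these exceptions, and those with a model link to themselves. For each remaining segment, the model links with an end in it are links of the text, and they account for every coincidence involving its words.

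With high probability all model overshoots are at most $\log^2n$. Every cell at distance more than $2\log^2n$ from the discarded segments is then sound. There are $o_{\mathbb P}(N)$ discarded segments, and their total length is $o_{\mathbb P}(n)$ because $\sum_u\ell_u^2\le3N\ell^2$. This proves part 1. ∎

## Appendix B. Proof of Theorem 1.3

### B.1 Reconstruction on the tree

Call the absolute posterior mean of a fair sign, given a symmetric observation of it, the *strength* of the observation. Its expectation is the best correlation achievable by a $\pm1$ guess.

Inserting a binary symmetric channel of correlation $\phi$ multiplies the strength by $|\phi|$. Conditionally independent observations of strengths $X,Y$ combine to one of strength $X*Y$, where, given $X$ and $Y$,
$$X*Y=\frac{|X\pm Y|}{1\pm XY}\quad\text{with probability }\frac{1\pm XY}2 .$$
Write $X\preceq Y$ if $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for all $t\in[0,1]$. Equivalently, $\mathbb Eg(X)\le\mathbb Eg(Y)$ for all continuous increasing convex $g$. Part 2 of the next lemma is the stringy tree lemma of [5].

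**Lemma B.1.** *Let $X,Y$ be independent with values in $[0,1]$, and let $\phi\in[0,1]$.*

1. *Scaling and $*$ preserve $\preceq$.*
2. $\phi(X*Y)\preceq(\phi X)*(\phi Y)$.
3. $\mathbb E(X*Y)^2\le\mathbb EX^2+\mathbb EY^2-\mathbb EX^2\,\mathbb EY^2$.

*Proof.* For part 1, scaling is clear. For increasing convex $g$, the function
$$x\mapsto\sum_\pm\frac{1\pm xy}2\;g\Big(\frac{|x\pm y|}{1\pm xy}\Big)$$
is even. It is also convex, being a sum of perspectives of $g(|\cdot|)$ composed with affine maps. It is therefore increasing and convex on $[0,1]$.

For part 2, condition on $X=x$ and $Y=y$. Both sides are two-point laws with mean $\phi\max(x,y)$, and the two values on the left lie between the two on the right.

For part 3, the conditional second moment is $(x^2+y^2-2x^2y^2)/(1-x^2y^2)$. This is at most $x^2+y^2-x^2y^2$, since $(1-x^2)(1-y^2)\ge0$. ∎

Let $\mathfrak t$ be the tree grown from a single ray, cut at distance 1. Let $\mathsf T_{\mathfrak t}X$ be the strength at its origin when independent observations of strength $X$ are attached to its boundary points. Let $\mathsf TX$ be the mixture over $\mathfrak t$.

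The map $\mathsf T_{\mathfrak t}$ is built from scalings and $*$. Hence $\mathsf T$ is monotone and weakly continuous, and
$$\phi\,\mathsf T_{\mathfrak t}X\preceq\mathsf T_{\mathfrak t}(\phi X).\tag{6}$$
For integer $r$, the law of $|m_r|$ is that of $(\mathsf T^r1)*(\mathsf T^r1)$, with independent factors. By backward martingale convergence, $\mathsf T^r1$ converges in law to a fixed point $X_\infty$. Thus $\Omega(d)=\mathbb E(X_\infty*X_\infty')$, where $X_\infty'$ is an independent copy.

For $v\in\partial_r$, the correlation of $\sigma_v$ with $\sigma_o$ given the tree is $\Theta_v=e^{-2r}\prod\eta_j$, where the product is over the links between $o$ and $v$. Each ray creates two new rays at rate $d$, with mean squared weight $\kappa$. Therefore
$$\mathbb E\sum_{v\in\partial_r}\Theta_v^2=2e^{\alpha r},\qquad\alpha=2d\kappa-4.\tag{7}$$

*Proof of Proposition 5.3.* Put $I_r=\mathbb E(\mathsf T^r1)^2$. Apply Lemma B.1(3) at each branching of $\mathfrak t$, keeping a negative term only when $\mathfrak t$ has exactly one link, of overshoot 0. Since $\eta_0\ne0$, this gives
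$$I_{r+1}\le e^\alpha I_r-cI_r^2$$
for a constant $c>0$. If $\alpha\le0$, it follows that $I_r\to0$, and so $\Omega(d)=0$.

If $\alpha>0$, define
$$Z_r=\tfrac12e^{-\alpha r}\sum_{v\in\partial_r}\Theta_v\sigma_v .$$
Then $Z_{r+1}-Z_r=\frac12e^{-\alpha r}\sum_v\Theta_v\sigma_v(U_v-1)$, where the $U_v$ are IID, independent of the labelled tree up to radius $r$, and have mean 1 and finite variance. By (7), these martingale increments have variance $O(e^{-\alpha r})$. So $Z_r$ converges in $L^2$ to a limit $Z_\infty$. Since $1=\mathbb EZ_r\sigma_o=\mathbb EZ_rm_r$, Cauchy–Schwarz gives
$$\mathbb E|m_r|\ge\mathbb Em_r^2\ge1/\mathbb EZ_\infty^2>0.$$

Finally, $\Omega$ is non-decreasing, because extra links can be ignored. Fix $d_0>2/\kappa$. As $d\to\infty$, the number of links of overshoot 0 on the root's rays within distance $d^{-1/2}$ tends to infinity, while the label there is constant with probability tending to one. The subtrees beyond these links give conditionally independent guesses, each of correlation at least $|\eta_0|\Omega(d_0)$. A majority vote shows that $\Omega(d)\to1$. ∎

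This proves Theorem 1.3(3). We record one more property of $Z_r$. Moving the root a distance at most 1 along one of its rays multiplies each $\Theta_v$ by a factor of at least $e^{-2}$. So if $\overline\sigma$ is the average label on the first unit of that ray, then
$$\mathbb EZ_\infty\overline\sigma\ge e^{-2}>1/8.\tag{8}$$

*Proof of Proposition 5.4.* Let $X$ be the strength of the channel, and put $\phi_0=\mathbb EX>0$. By Jensen's inequality, $X\succeq\phi_0\succeq\phi_0X_\infty$. By (6), once $\mathsf T^rX\succeq\phi X_\infty$ holds, it holds for all larger $r$. Let $\phi^*$ be the supremum of those $\phi\le1$ for which it eventually holds. By Lemma B.1(2), and since $X\preceq1$, it suffices to show that $\phi^*=1$.

Suppose that $\phi^*<1$. Consider trees $\mathfrak t$ whose only links are $M$ links of overshoot 0 on the first $1/M$ of the initial ray. Since $\mathbb EX_\infty>0$, a majority vote shows that for large $M$ they satisfy $\mathbb E\,\mathsf T_{\mathfrak t}(\phi^*X_\infty)>\phi^*$. For such trees and all $t\in[0,\phi^*]$,
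$$\mathbb E\big(\mathsf T_{\mathfrak t}(\phi^*X_\infty)-t\big)_+>\phi^*-t\ge\mathbb E\big(\phi^*\mathsf T_{\mathfrak t}X_\infty-t\big)_+ .$$
These trees have positive probability, and (6) gives the weak inequality for all others. Hence
$$\mathbb E\big(\mathsf T(\phi^*X_\infty)-t\big)_+>\mathbb E(\phi^*X_\infty-t)_+\qquad(0\le t\le\phi^*).$$
By continuity and compactness, $\mathsf T((\phi^*-\delta)X_\infty)\succeq(\phi^*+\delta)X_\infty$ for small $\delta>0$. Here there is nothing to check for $t>\phi^*+\delta$. This contradicts the definition of $\phi^*$. ∎

### B.2 The upper bound

Fix $r$. Let $\mathcal F_t$ be generated by the text, the estimator's randomness, and the labels outside the interior of $\mathcal B_r(t)$. If this ball is a tree, let $\widetilde m_t$ be the posterior mean of Definition 5.1, computed from its boundary labels. Otherwise put $\widetilde m_t=0$. We claim that, for a uniform position $t$,
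$$\mathbb E\big|\,\mathbb E[\sigma_t\mid\mathcal F_t]-\widetilde m_t\,\big|\to0.\tag{9}$$

By Lemma 5.2 and (3), the following event, which depends only on the text, has probability tending to one as $n\to\infty$ and then $D\to\infty$:

- the ball is a tree with at most $D$ links, all of overshoot at most $D$;
- its root, link ends and boundary points are at mutual distances at least $\ell/D$;
- no stretch of any other link comes within $\ell/D$ of it.

On this event, the words of these links occur exactly twice. They are the only words whose factors $\Lambda_w$ depend on the interior labels. So, given $\mathcal F_t$, the interior labels have the law of independent Markov bridges, reweighted by one factor for each link.

Each such factor is at most $q^{D+1}$. It equals (2) unless a label changes within distance $k+D+1$ of an end of the link. Under the bridge law, this exception has probability $O(k/\ell)$. The factors (2) are bounded below, since $|\eta_j|<1$. Replacing the true factors by (2) therefore changes the conditional law by $o(1)$. The result is the tree posterior, up to a vanishing discretisation error. This proves (9).

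Now let $s,t$ be independent uniform positions. Their balls are disjoint with high probability. This event depends only on the text, and on it $\widehat\sigma_s\widehat\sigma_t(\sigma_s-\widetilde m_s)$ is $\mathcal F_t$-measurable. By (9),
$$\mathbb E\Big(\frac1n\sum_t\widehat\sigma_t(\sigma_t-\widetilde m_t)\Big)^2\to0.$$
Hence
$$\mathrm{Ov}(\widehat\sigma)\le\frac1n\sum_t|\widetilde m_t|+o_{\mathbb P}(1)=\mathbb E|m_r|+o_{\mathbb P}(1).$$
Letting $r\to\infty$ proves Theorem 1.3(1). ∎

### B.3 Proof of Proposition 6.1

We use only links whose stretches and neighbouring symbols lie in $F$, so that the output depends on the text only through $x_F$. Let $F$ have $m$ cells, with first positions $t_1,\dots,t_m$. Put $\sigma_i^\circ=\sigma_{t_i}$, and let $\overline\sigma_i$ be the average label on cell $i$.

Hold out each link independently with probability $h>0$, where $d'=(1-h)fd$ still satisfies $d'\kappa>2$. Call the others *training links*. As in Lemma 5.2, their balls converge to the tree with parameter $d'$. In this section $\alpha$ and $Z_r$ refer to that tree.

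**Step 1: the held-out matrix.** Put $\xi_j=\mathbb I(j\ge1)-(a+b)/2$. For a model link with ends $s,t$, its mean given the labels is $\frac12(b-a)\sigma_s\sigma_t$.

Suppose that a held-out link of overshoot $j$ joins distinct cells $i,i'$, and that no other held-out link has an end in either cell. Then set $Y_{ii'}=Y_{i'i}=\xi_j$. All other entries of $Y$ are zero, so $\|Y\|_{\rm op}\le1$. In Graph Model C, uniformly over vectors $\mathbf u$ with bounded coordinates,
$$\mathbb E[\mathbf u^\top Y\mathbf u\mid\sigma]=\frac\theta m\langle\mathbf u,\overline\sigma\rangle^2+o(m),\qquad\theta=\tfrac12(b-a)\,hfd\,e^{-2hfd}.\tag{10}$$

We choose constants in the following order.

- Put $C=\mathbb EZ_\infty^2+1$.
- Take $\zeta\in(0,1)$ sufficiently small in terms of $\theta$ and $C$.
- Take $B\ge1$ with $\mathbb E(Z_\infty^2-B^2)_+<\zeta$.
- Take $B'\ge B$ such that $g\sim N(0,B^2)$ satisfies $\mathbb E(|g|-B')_+^2\le\zeta$.

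Write $[\mathbf z]$ for the vector $\mathbf z$ with its coordinates truncated to $[-B',B']$.

**Step 2: the prediction matrix.** Suppose that the training ball of radius $r+1$ about $t_i$ is a tree with at most $D$ links. From each point $v$ at distance $r$, continue along its ray to the next point $t_{i'}$. Let this be a further distance $\gamma_v\le1$, in units of $\ell$. Set
$$K_{ii'}=\tfrac12e^{-\alpha r}\,\Theta_v\,e^{2\gamma_v}.$$
All other entries of $K$ are zero. Put $\mathbf z=K\sigma^\circ$.

Consider the tree limit, first without the restriction involving $D$. There $e^{2\gamma_v}\sigma^\circ_{i'}$ has conditional mean $\sigma_v$, independently for different $v$. By (7), both $\mathbb E(\mathbf z_i-Z_r)^2$ and $\mathbb E\sum_{i'}K_{ii'}^2$ are at most $e^{4-\alpha r}$.

Given any $\delta>0$, we can therefore choose $r$, and then $D$, so that with high probability
$$\|K\|_F^2\le\delta m,\qquad\|\mathbf z\|^2\le Cm,\qquad\sum_i(\mathbf z_i^2-B^2)_+\le\zeta m,\qquad\langle\mathbf z,\overline\sigma\rangle\ge\frac m8.\tag{11}$$
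Here we have used the $L^2$ convergence of $Z_r$, the bound (8), and the law of large numbers following Lemma 5.2.

**Step 3: uniform validation.** Let $\mathcal V=\{[K\mathbf y]:\|\mathbf y\|^2\le B'^2m/\zeta\}$. We claim that if $\delta$ is small enough, then with high probability
$$\sup_{\mathbf u\in\mathcal V}\Big|\mathbf u^\top Y\mathbf u-\frac\theta m\langle\mathbf u,\overline\sigma\rangle^2\Big|\le\zeta m.\tag{12}$$

Work first in Graph Model C, where $Y$ and $K$ are independent given $\sigma$. Fix $\mathbf u\in[-B',B']^m$. Adding or removing one held-out link changes $\mathbf u^\top Y\mathbf u$ by at most $4B'^2$. The number of these links is Poisson with mean $O(m)$, and given their number they are IID. By the Poisson tail bound and McDiarmid's inequality, a deviation of $\zeta m/4$ from the mean (10) has probability $O(e^{-cm})$. The constant $c>0$ does not depend on $\delta$, $r$ or $D$.

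Sudakov's inequality [21, Section 7.4] implies that the image under $K$ of a ball of radius $\rho$ can be covered by $\exp(C_0\rho^2\|K\|_F^2/\tau^2)$ balls of radius $\tau$, where $C_0$ is absolute. Take $\tau=\zeta\sqrt m/(16B')$. Truncation is a contraction, so for small $\delta$ the set $\mathcal V$ has a $\tau$-net in $[-B',B']^m$ of size at most $e^{cm/2}$.

Moving to the net changes each of the two quadratic forms in (12) by at most $\zeta m/8$. A union bound gives (12) in the model, with $\zeta m/2+o(m)$ on the right.

Now use the same hold-out decisions for the links common to the text and the model. By (3), the two versions of $K$ differ in $o_{\mathbb P}(m)$ rows, and the two versions of $Y$ differ in $o_{\mathbb P}(m)$ entries. Truncated coordinates are bounded, so both forms change by $o_{\mathbb P}(m)$, uniformly in $\mathbf y$. This proves (12).

**Step 4: optimisation.** Solve the following semidefinite program to additive accuracy $\zeta m$. Maximise $\operatorname{tr}(YM)$ over $M=KXK^\top$, where $X$ is positive semidefinite and
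$$\operatorname{tr}X\le m,\qquad\operatorname{tr}M\le Cm,\qquad\sum_i(M_{ii}-B^2)_+\le\zeta m.$$
In the rest of the proof, implied constants depend only on $C$.

By (11), $X=\sigma^\circ\sigma^{\circ\top}$ is feasible and $\|\mathbf z-[\mathbf z]\|^2\le\zeta m$. Using $\|Y\|_{\rm op}\le1$ and (12), we see that the optimum is at least
$$\mathbf z^\top Y\mathbf z\ge[\mathbf z]^\top Y[\mathbf z]-2\sqrt{C\zeta}\,m\ge\big(\theta/64-O(\sqrt\zeta)\big)m.$$

Let $X$ be the solution found. Draw $\mathbf y\sim N(0,X)$ and put $\mathbf g=K\mathbf y$. If $M_{ii}>B^2$, we can write $\mathbf g_i$ as a sum of independent normal variables of variances $B^2$ and $M_{ii}-B^2$. Hence in all cases
$$\mathbb E(\mathbf g_i-[\mathbf g]_i)^2\le2\zeta+2(M_{ii}-B^2)_+ .$$
So $\mathbb E\|\mathbf g-[\mathbf g]\|^2\le4\zeta m$, and
$$\mathbb E\,[\mathbf g]^\top Y[\mathbf g]\ge\operatorname{tr}(YM)-4\sqrt{C\zeta}\,m.$$

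Put $\mathbf u=[\mathbf g]$ if $\|\mathbf y\|^2\le B'^2m/\zeta$, and $\mathbf u=0$ otherwise. Then $\mathbf u\in\mathcal V$. The score $\mathbf u^\top Y\mathbf u$ is bounded by $B'^2m$, so by Markov's inequality this change lowers its mean by at most $\zeta m$.

Draw $m$ independent such vectors and keep the one with the highest score. By the law of large numbers, with high probability its score is at least $(\theta/64-O(\sqrt\zeta))m$. For small $\zeta$, (12) then gives $|\langle\mathbf u,\overline\sigma\rangle|\ge m/10$.

Finally, extend $\mathbf u$ to a function on $F$ which is constant on cells, subtract its mean, and divide by $2B'$. Since $\sum_{t\in F}\sigma_t=o_{\mathbb P}(n)$, the result has the required properties, with $c_0=f/(21B')$. ∎

### B.4 Attaining the optimal overlap

If $d\kappa\le2$ there is nothing to prove. Otherwise, fix $f<1$ with $fd\kappa>2$. Let $c_0$ be given by Proposition 6.1, and put $\phi=c_0/2$.

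Extend a ball of radius $r$ by continuing each boundary ray as far as its next link. Call the far ends of these links *probes*. Suppose that the labels of the probes are read through independent binary symmetric channels of correlation $\phi$. This gives a symmetric observation of positive capacity of each boundary label. By Proposition 5.4, we can choose $r$ so that the best guess of $\sigma_o$ from these readings has correlation at least $\Omega(d)-\delta$.

Choose $D$ so that the extended tree has fewer than $D$ links with probability at least $1-\delta$. Divide the text into $J$ equal consecutive *blocks*, numbered from 0 and rounded to whole cells, where
$$\frac{D+1}J<1-f,\qquad\frac{D(D+1)}J<\delta .$$
Call a set $I$ of blocks *admissible* if $0\in I$ and $|I|\le D+1$. For each of the boundedly many admissible sets, apply Proposition 6.1 to the first $fn$ positions outside $I$. This gives a vector $\mathbf v^I$. With high probability, all the correlations $c_I=n^{-1}\sum_s\mathbf v^I_s\sigma_s$ satisfy $|c_I|\ge c_0$.

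**Step 1: calibration.** Consider the cells of block 0 that contain exactly two link ends. For such a cell, let $j,j'$ be the two overshoots and $s,s'$ the far ends, listed in the order of the near ends. Average
$$\xi_j\,\xi_{j'}\,\mathbf v^I_s\,\mathbf v^{I'}_{s'}$$
over these cells.

Apply Theorem 4.2 with the segments contained in block 0 placed last. Given $\sigma$, the model links from these segments are independent of all the vectors $\mathbf v^I$, and their far ends are uniform. Unsound cells and boundary segments change the average by $o_{\mathbb P}(1)$. By Chebyshev's inequality, the average equals
$$\frac{(b-a)^2}4\Big(\int_0^1\!\!\int_0^1e^{-2|x-y|}\,dx\,dy\Big)\,c_Ic_{I'}+o_{\mathbb P}(1).$$
We can thus estimate every product $c_Ic_{I'}$ consistently. Dividing the estimate of $c_Ic_{\{0\}}$ by the square root of the estimate of $c_{\{0\}}^2$ gives
$$\widehat c_I=\varsigma\,c_I+o_{\mathbb P}(1),\qquad\varsigma=\operatorname{sign}c_{\{0\}} .$$

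**Step 2: the estimator.** For a position $t$, let $I(t)$ consist of block 0 and the blocks met by the extended ball of $t$, not counting its probes. Suppose that this ball is a tree with fewer than $D$ links, that $I=I(t)$ is admissible, and that all the probes lie outside $I$. By the choice of $D$ and $J$, this holds for a uniform $t$ with probability at least $1-2\delta-o(1)$.

Let $\rho_I$ be the fraction of positions outside $I$. At each probe $s$, draw an independent reading $\tau_s\in\{\pm1\}$ with mean $\phi\rho_I\mathbf v_s^I/\widehat c_I$. This mean lies in $[-1,1]$ with high probability. Let $\widehat\sigma_t$ be the best guess on the tree from these readings. In all other cases, guess at random. The whole procedure takes polynomial time and uses only the links.

**Step 3: its overlap.** Fix an admissible $I$. Except with probability $o(1)$, the signs $\varsigma\tau_s$ can be coupled to equal readings $\tau_s^*$ drawn using $c_I$ in place of $\widehat c_I$. Reversing all readings reverses the guess, so $\varsigma\widehat\sigma_t$ is then the guess made from the $\tau_s^*$.

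Condition on $\sigma$ and $\mathbf v^I$. For $s$ uniform outside $I$,
$$\mathbb E\tau_s^*=0,\qquad\mathbb E\tau_s^*\sigma_s=\phi,\qquad\mathbb E\sigma_s=o_{\mathbb P}(1).$$
So $(\sigma_s,\tau_s^*)$ is asymptotically a fair sign together with a reading of it through a binary symmetric channel of correlation $\phi$.

Apply Theorem 4.2 with the segments contained in the blocks of $I$ placed last. The extended ball of a uniform $t$ agrees with its model version, and avoids the segments crossing block boundaries, with probability $1-o(1)$. While the exploration stays in $I$, it therefore uses only model links that are independent of $\mathbf v^I$ given $\sigma$. Given the extended ball, the positions of its probes are asymptotically independent and uniform.

Consequently, on the event that Step 2 applies with $I(t)=I$, the $\tau_s^*$ may be replaced by independent readings of correlation $\phi$, at a cost of $o(1)$ in probability. Summing over the admissible sets $I$ and using Lemma 5.2, we obtain
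$$\mathbb E\,\mathrm{Ov}(\widehat\sigma)\ge\frac1n\sum_t\mathbb E[\varsigma\,\widehat\sigma_t\sigma_t]\ge\Omega(d)-3\delta-o(1).$$
Since $\delta$ is arbitrary, this proves Theorem 1.3(2). ∎
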